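# On a converse to the Lyusternik–Graves theorem for set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal regularity criteria infer the linear openness of a set-valued mapping from approximations of it. We determine when openness, conversely, forces linear approximations. Call $F:X\rightrightarrows Y$ linearizable at a point of its graph if, on each finite-dimensional subspace of $Y$ and at suitable arbitrarily small scales, it has approximate linear right inverses with one common bound on their norms. Let $X$ be an infinite-dimensional Banach space and $Y$ a separable Banach space of dimension at least two. We prove that every globally linearly open mapping $X\rightrightarrows Y$ with non-empty closed graph is linearizable somewhere if and only if $X$ has an equivalent 2-uniformly convex norm and $Y$ has an equivalent 2-uniformly smooth norm. In that case linearizability holds at generic points of the graph, with a bound proportional to the modulus of regularity. For mappings $\ell_q\rightrightarrows\mathbb R^2$ the condition reads $1<q\le2$.

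**Key Words.** linear openness, metric regularity, Lyusternik–Graves theorem, graphical derivative, linear right inverse, affine approximation, uniform convexity, uniform smoothness

**AMS Subject Classification (2010)** 49J53, 49J52, 46B20, 46B80.

## 1 Introduction

The Lyusternik–Graves theorem derives the linear openness of a mapping from the surjectivity of a linear operator that approximates it. R. Cibulka and M. Fabian [6] developed this scheme for set-valued mappings, using graphical derivatives, contingent variations, homogeneous mappings and convex sets of operators. One of their criteria, which goes back to H. Frankowska, is also necessary [6, Theorem 3.5]. It says that every direction in the target space can be reached, but it does not relate the preimages of different directions. The criteria based on linear operators, including I. Ekeland's theorem with right inverses of Gateaux derivatives [9], are only sufficient. This raises the question whether linear openness always has a linear origin, at least at some points and scales.

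If the inverse mapping is single-valued, this is a question about differentiating Lipschitz mappings. S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman [4] proved that Lipschitz mappings from a non-zero finite-dimensional space into $X$ admit uniform affine approximations exactly when $X$ is superreflexive. Derivatives along sequences of scales were studied by M. Fabian and D. Preiss [11]. A. Daniilidis and M. Quincampoix [7] extended Rademacher's theorem to certain convex-valued mappings in finite dimensions. For a general set-valued inverse there is no function to differentiate. Indeed, M. Mendel and A. Naor [18] studied Lipschitz quotients of subsets of Banach spaces by metric invariants, differentiation being unavailable there.

We answer the question for every infinite-dimensional $X$ and every separable $Y$ with $\dim Y\ge2$. Linear openness forces bounded approximate linear right inverses, in the sense of Definition 2.1, exactly when $X$ can be renormed to be 2-uniformly convex and $Y$ to be 2-uniformly smooth (Theorem 3.1). Thus the threshold is neither the Radon–Nikodým property nor superreflexivity. The converse of Graves' theorem fails for mappings $\ell_3\rightrightarrows\mathbb R^2$ and $\ell_2\rightrightarrows\ell_{3/2}$, and holds for mappings $\ell_{3/2}\rightrightarrows\ell_3$. The same two hypotheses are known to be sufficient for extending Lipschitz mappings from subsets of $Y$ into $X$ [2, 20]. In our problem they are also necessary.

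Section 2 collects the tools. Section 3 contains the results, their proofs, and comments on the origin of the methods.

**Notations and terminology.** All spaces are real, and $X\times Y$ carries the maximum norm. We write $B_X$ for the closed unit ball, $B(x,r)$ for a closed ball, $d(x,A)$ for the distance to a set, $\operatorname{gph}F$ for the graph of $F$, and $\mathcal L(E,X)$ for the space of bounded linear operators. The Lebesgue measure of $A\subset\mathbb R$ is $|A|$.

## 2 Background from regularity theory and Banach space geometry

A mapping $F:X\rightrightarrows Y$ is *open with rate $c>0$ and radius $r>0$* near $\bar p\in\operatorname{gph}F$ if
$$B(y,ct)\subset F(B(x,t))\quad\text{for all }(x,y)\in\operatorname{gph}F\cap B(\bar p,r)\text{ and }t\in(0,r).\tag{1}$$
The supremum of such rates is $\operatorname{sur}F(\bar p)$, and $\operatorname{reg}F(\bar p)=1/\operatorname{sur}F(\bar p)$. If (1) holds with some $c>0$ and with $r=\infty$, then $F$ is *globally open*.

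**Definition 2.1.** For $p\in\operatorname{gph}F$, $t>0$, a finite-dimensional subspace $E\subset Y$ and $T\in\mathcal L(E,X)$, put
$$\theta_F(p,t,T):=\frac1t\sup_{v\in B_E}d\big(p+t(Tv,v),\operatorname{gph}F\big).$$
We call $F$ *linearizable at $p$ with bound $\kappa$* if, for every such $E$ and every $\varepsilon>0$, there are $t\in(0,\varepsilon)$ and $T\in\mathcal L(E,X)$ with $\|T\|\le\kappa$ and $\theta_F(p,t,T)<\varepsilon$.

The operator may depend on the scale, so this is weaker than differentiability. When both spaces are finite-dimensional, a cluster point of these operators is a linear right inverse of the graphical derivative $DF(p)$. We also write $\theta_\Gamma$ when a set $\Gamma$ takes the place of $\operatorname{gph}F$.

The norm of $X$ is *2-convex* with constant $K_X$, and that of $Y$ is *2-smooth* with constant $K_Y$, if
$$\begin{aligned}\|x+u\|^2+\|x-u\|^2&\ge2\|x\|^2+2K_X^{-2}\|u\|^2,\\ \|y+v\|^2+\|y-v\|^2&\le2\|y\|^2+2K_Y^2\|v\|^2\end{aligned}\tag{2}$$
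for all vectors. These properties are dual to each other, with the same constant. They are equivalent to the modulus of convexity, respectively of smoothness, having power type 2; see [3].

A *tree* in $B_X$ is a family $(x_s)\subset B_X$ indexed by a finite rooted binary tree, such that $x_{s\pm}=x_s\pm d_s$ with $d_s\ne0$ whenever $s$ is not a leaf. Put $w_s:=0$ at the leaves and
$$w_s:=\|d_s\|^2+\tfrac12(w_{s+}+w_{s-})$$
elsewhere. The *weight* $W$ of the tree is the value at the root. By passing to a subtree, we always arrange that $w_s\le W$ for all $s$. The following is a form of Pisier's renorming theorem [21].

**Proposition 2.2.** *If $X$ has no equivalent 2-convex norm, then the unit ball of each closed finite-codimensional subspace of $X$ contains trees of arbitrarily large weight.*

*Proof.* Such a subspace has no equivalent 2-convex norm either, so we may consider $X$ itself. Suppose the weights are bounded. Let $w(x)$ be the supremum of the weights of trees rooted at $x$, without the normalization above, and put $\phi:=w(0)-w$. Then $\phi$ is even and bounded, and
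$$\tfrac12\big(\phi(x+d)+\phi(x-d)\big)\ge\phi(x)+\|d\|^2\quad\text{if }x\pm d\in B_X.$$
Hence $\phi$ is convex and Lipschitz on $\frac12B_X$, and $\phi\ge\|\cdot\|^2$. So $D:=\{\phi\le1/16\}$ is the unit ball of an equivalent norm. If $x\pm d\in D$, then $D$ contains a ball around $x$ whose radius is a fixed multiple of $\|d\|^2$. This norm has modulus of convexity of power type 2, a contradiction. □

We also use Dvoretzky's theorem and Mazur's lemma [10]. By the latter, if finite-dimensional subspaces $Z_1,Z_2,\dots$ are chosen successively inside suitable finite-codimensional subspaces, then
$$\|z_i\|\le4\Big\|\sum_jz_j\Big\|\quad\text{whenever }z_j\in Z_j.\tag{3}$$

Let $E$ be finite-dimensional, with norm $|\cdot|$. We call $(\xi,\eta)\in X^*\times E^*$ an *inner normal* to $\Gamma\subset X\times E$ at $p\in\Gamma$ if $(-\xi,\eta)$ is a Fréchet normal, that is,
$$\langle\xi,u\rangle-\langle\eta,v\rangle\ge-o(\|(u,v)\|)\quad\text{for }p+(u,v)\in\Gamma.$$
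The next statement is the usual coderivative criterion, with a possibly non-symmetric gauge.

**Proposition 2.3.** *Let $X$ be reflexive and $\Gamma\subset X\times E$ closed. Let $H$ be a convex, positively 2-homogeneous function on $X^*$ lying between two positive multiples of $\|\cdot\|^2$. Suppose that $|\eta|\le L\sqrt{H(\xi)}$ for all inner normals. Then, for all $p\in\Gamma$, $v\in E$ and $L'>L$, there is $u\in X$ such that $p+(u,v)\in\Gamma$ and*
$$\langle\zeta,u\rangle\le L'|v|\sqrt{H(\zeta)}\quad\text{for all }\zeta\in X^*.$$

*Proof.* Assume $p=0$. Let $g$ be the support function of $\{H\le1\}$, and put $f(x,y):=g(x)+L'|y-v|$. Given $\alpha>0$, Ekeland's principle provides $p'=(u,y')\in\Gamma$ which satisfies $f(p')\le f(0)$ and minimizes $f+\alpha\|\cdot-p'\|$ on $\Gamma$.

Suppose $y'\ne v$. By the fuzzy sum rule [19, Theorem 2.33], some Fréchet normal to $\Gamma$ lies within $2\alpha$ of $-\partial f(p'')$, for a point $p''$ arbitrarily close to $p'$. Thus some inner normal is within $2\alpha$ of a pair $(\xi,\eta)$ with $H(\xi)\le1$ and $|\eta|=L'$. This is impossible for small $\alpha$. Hence $y'=v$ and $g(u)\le L'|v|$. □

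Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $X$ is 2-convex, then so is its ultrapower $X_{\mathcal U}\supset X$, with the same constant, and $(X_{\mathcal U})^*=(X^*)_{\mathcal U}$; see [12]. For sets $0\in\Gamma_n\subset X\times E$, let $\lim\Gamma_n\subset X_{\mathcal U}\times E$ be the closed set of classes of bounded sequences $p_n\in\Gamma_n$. A *limit of $\Gamma$* is a set obtained by finitely many operations
$$\Gamma\longmapsto\lim\,(\Gamma-p_n)/r_n,\qquad p_n\in\Gamma,\ r_n>0.$$
We need two standard facts.

**(U1)** Let $N=\lim\Gamma_n$, and let $(a_j)$ be bounded in $X_{\mathcal U}$. Take countably many functions $f$, each of the form $\|a\|$, $\langle\zeta,a\rangle$ or $d(q+(a,0),N)$. Then some $a\in X_{\mathcal U}$ satisfies $f(a)\le\limsup_jf(a_j)$ for all of them. This is the diagonal argument on representatives, since each $f$ is an ultralimit of functions of the coordinates.

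**(U2)** If $\theta_{\lim\Gamma_n}(p,t,T)<\varepsilon$ and $\|T\|\le\kappa$, then there are representatives $p_n\in\Gamma_n$ and $T_n$ with $\|T_n\|\le\kappa$ such that $\theta_{\Gamma_n}(p_n,t,T_n)<\varepsilon$ for $\mathcal U$-almost all $n$. This follows from the compactness of $B_E$.

## 3 Linearization statements

**Theorem 3.1.** *Let $X$ be an infinite-dimensional Banach space and let $Y$ be a separable Banach space with $\dim Y\ge2$. The following assertions are equivalent.*

*(i) $X$ has an equivalent 2-convex norm and $Y$ has an equivalent 2-smooth norm.*

*(ii) There is a constant $C$ such that every $F:X\rightrightarrows Y$ with closed graph is linearizable, with bound $C\operatorname{reg}F(p)$, at all points $p$ of a residual subset of $\{p\in\operatorname{gph}F:\operatorname{sur}F(p)>0\}$.*

*(iii) Every globally open $F:X\rightrightarrows Y$ with non-empty closed graph is linearizable at some point with some finite bound.*

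The implication (ii)⇒(iii) is Baire's theorem. Corollary 3.3 gives (i)⇒(ii), and Theorem 3.4 gives (iii)⇒(i). We begin with a uniform statement that needs no assumption on dimension, separability or closedness.

**Theorem 3.2.** *Let the Banach spaces $X$ and $Y$ satisfy (2), let $E\subset Y$ be finite-dimensional, and let $c,\varepsilon>0$. Then there is $\delta>0$ with the following property. Whenever $F:X\rightrightarrows Y$ satisfies (1), there are $p\in\operatorname{gph}F\cap B(\bar p,r)$, $t\in[\delta r,r]$ and $T\in\mathcal L(E,X)$ such that*
$$\|T\|\le K_XK_Y/c\quad\text{and}\quad\theta_F(p,t,T)<\varepsilon.$$

*Proof.* We split off lines from limits of the graph, one at a time.

Call a norm $|\cdot|$ on $E$ *round* if its square is $C^2$ off the origin, with positive definite Hessians. For a unit vector $e$, let $q_e$ be half of the Hessian of $|\cdot|^2$ at $e$, and let $E_e$ be the kernel of the derivative of $|\cdot|$ at $e$. By homogeneity, for $z\in E_e$,
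$$q_e(te+z)=t^2+q_e(z),\qquad |te+z|^2-t^2\to q_e(z)\quad\text{as }t\to\infty.\tag{4}$$
We equip $E_e$ with the Euclidean norm $\sqrt{q_e}$.

Consider a function $R(\zeta)=k\|\zeta\|^2-\sum_i\langle\zeta,w_i\rangle^2$ with finitely many $w_i\in X$. The same formula defines $R$ on the duals of ultrapowers. A closed set $\Gamma\subset X\times E$ is *controlled by $R$* if there is a convex, positively 2-homogeneous $H:X^*\to[0,\infty)$ such that $|\eta|^2\le H(\xi)$ for all inner normals and
$$H(\xi+\zeta)+H(\xi-\zeta)-2H(\xi)\le2R(\zeta)\quad\text{for all }\xi,\zeta.\tag{5}$$
Note that (5) forces $R\ge0$ and $H\le2R$.

**Lemma 1.** *Let $X$ be 2-convex, let $E\ne\{0\}$ have a round norm, let $\Gamma\ne\emptyset$ be controlled by $R$, and let $\epsilon>0$. Then there are a limit $N\subset X'\times E$ of $\Gamma$, a vector $w\in X'$, a unit vector $e\in E$, and a closed set $0\in\Gamma_1\subset X'\times E_e$ such that*

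- *$\Gamma_1+\mathbb R(w,e)\subset N$;*
- *$\Gamma_1$ is controlled by $R+\epsilon\|\cdot\|^2-\langle\cdot,w\rangle^2$.*

*Proof.* Add $\epsilon K_X^{-2}\|\cdot\|^2$ to $H$ and $\epsilon\|\cdot\|^2$ to $R$, keeping the notation $H,R,k$. Let $L\le1$ be the least constant in the hypothesis of Proposition 2.3. If $L=0$, that proposition shows that $\Gamma$ is invariant under $\{0\}\times E$. Then $w=0$, any unit $e$, and $\Gamma_1=\{0\}\times E_e$ will do. Otherwise, replacing $H$ by $L^2H$, we may assume $L=1$.

Choose inner normals $(\xi_n,\eta_n)$ at points $p_n$ with $H(\xi_n)=1$ and $|\eta_n|\to1$. For sufficiently small $r_n$, the set $N:=\lim(\Gamma-p_n)/r_n$ lies in the half-space $\{\ell\ge0\}$, where
$$\ell(x,y):=\langle\xi,x\rangle-\langle\eta,y\rangle,\qquad \xi:=(\xi_n),\quad\eta:=\lim_{\mathcal U}\eta_n.$$
Extend $H$ to the ultrapower by ultralimits. Then $H(\xi)=|\eta|=1$. By Proposition 2.3, for all $p\in N$ and $v\in E$ there is $u$ with
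$$p+(u,v)\in N,\qquad\langle\zeta,u\rangle\le|v|\sqrt{H(\zeta)}\quad\text{for all }\zeta.\tag{6}$$

By (5), $H$ is differentiable. Put $w:=\frac12H'(\xi)$, take a unit vector $e$ with $\langle\eta,e\rangle=1$, and let $\bar w:=(w,e)$. Then $\langle\xi,w\rangle=1$, $\ell(\bar w)=0$ and $E_e=\ker\eta$. Moreover,
$$0\le G(\zeta):=H(\xi+\zeta)-1-2\langle\zeta,w\rangle\le2k\|\zeta\|^2.$$

Let $p\in N$, $t>0$, $z\in E_e$, and put $D:=|te+z|^2-t^2$. Apply (6) to $v=te+z$ and write $u=tw+a$. This gives a point $p'=p+t\bar w+(a,z)\in N$ with
$$\langle\xi+\zeta,tw+a\rangle\le\frac t2H(\xi+\zeta)+\frac{t^2+D}{2t}.$$
Equivalently,
$$\ell(p')+\langle\zeta,a\rangle\le\ell(p)+\frac t2G(\zeta)+\frac D{2t}\quad\text{for all }\zeta.\tag{7}$$
Taking $\zeta=0$, and then optimizing in $\zeta$ with the help of $\ell(p')\ge0$, we get
$$\ell(p')\le\ell(p)+\frac D{2t},\qquad\|a\|^2\le4kt\,\ell(p)+2kD.\tag{8}$$

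In particular, $t\bar w\in N$ for $t\ge0$. Replace $N$ by $\lim(N-n\bar w)$. All the above remains valid, and now $\mathbb R\bar w\subset N$. Define
$$\Gamma_1:=\{p\in X'\times E_e:\ \ell(p)=0,\ p+\mathbb R\bar w\subset N\},$$
$$\widehat H(\zeta):=\lim_{\mathcal U}\frac1n\int_{1/n!}^{1}\frac{G(s\zeta)}{s^2}\,\frac{n}{\log n!}\,\frac{ds}{s}.$$
Thus $\widehat H(\zeta)$ is a limit of logarithmic means of $s^{-2}G(s\zeta)$ as $s\downarrow0$. It is non-negative, convex and positively 2-homogeneous, and it satisfies (5).

For $\alpha\in\mathbb R$, small $s>0$ and $s':=s/(1+s\alpha)$, the homogeneity of $H$ gives
$$s^{-2}G\big(s(\zeta+\alpha\xi)\big)=s'^{-2}G(s'\zeta)+2\alpha\langle\zeta,w\rangle+\alpha^2.$$
The substitution $s\mapsto s'$ does not affect the limit of the means. Hence
$$H_1(\zeta):=\widehat H\big(\zeta-\langle\zeta,w\rangle\xi\big)=\widehat H(\zeta)-\langle\zeta,w\rangle^2.$$
The first expression shows that $H_1$ is convex and non-negative. The second shows that it satisfies (5) with $R-\langle\cdot,w\rangle^2$.

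We claim that for all $p\in\Gamma_1$, $z\in E_e$ and $\zeta$ there is $a$ with
$$p+(a,z)\in\Gamma_1,\qquad\|a\|^2\le2kq_e(z),\qquad2\langle\zeta,a\rangle\le\widehat H(\zeta)+q_e(z).\tag{9}$$
Pick $t_j\ge j^2$ such that $\limsup t_j^2G(\zeta/t_j)\le\widehat H(\zeta)$. Apply (7) and (8) at the point $p-(t_j+j)\bar w$, with $t=t_j$ and with $\zeta/t_j$ in place of $\zeta$. We obtain points
$$p-j\bar w+(a_j,z)\in N$$
at which $\ell=O(1/t_j)$. By (4), the vectors $a_j$ satisfy both inequalities of (9) in the limit.

Now fix $\tau\in\mathbb R$. Apply (8) at these new points, with $t=j+\tau$ and with $0$ in place of $z$. It gives
$$d\big(p+(a_j,z)+\tau\bar w,N\big)^2=O(j/t_j)\to0.$$
Thus (U1), used for rational $\tau$ and for the functionals $\pm\xi$ and $\zeta$, proves the claim.

In (9) we have $\langle\xi,a\rangle=0$. Applying the claim to $\zeta-\langle\zeta,w\rangle\xi$ therefore allows us to replace $\widehat H$ by $H_1$. Let $(\zeta,\vartheta)$ be an inner normal to $\Gamma_1$ at $p$. Use (9) with $\rho z$ and $\rho\zeta$, and let $\rho\downarrow0$. This yields
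$$2\langle\vartheta,z\rangle-q_e(z)\le H_1(\zeta)\quad\text{for all }z\in E_e.$$
Taking the supremum over $z$ gives $|\vartheta|^2\le H_1(\zeta)$. □

Suppose that the theorem fails. After translations and dilations, we have mappings $F_n$ satisfying (1) with $\bar p=0$ and $r=1$, for which the conclusion fails with $\delta=n^{-2}$. Put
$$\Gamma:=\lim n\big(\operatorname{gph}F_n\cap(X\times E)\big).$$
For each $p\in\Gamma$ and $v\in E$ there is $u$ with $p+(u,v)\in\Gamma$ and $\|u\|\le\|v\|/c$. Hence $\|\eta\|\le\|\xi\|/c$ for all inner normals to $\Gamma$.

Given $\epsilon>0$, choose a round norm $|\cdot|\ge\|\cdot\|$ on $E$ with
$$q_e\le(1+\epsilon)K_Y^2\|\cdot\|^2\quad\text{for all unit vectors }e.$$
To obtain it, average $\|Av\|^2$ against a smooth density concentrated on operators $A$ near the identity. Then multiply by a constant slightly greater than one, and add a small positive definite quadratic form. With this norm, $\Gamma$ is controlled by $K_X^2c^{-2}\|\cdot\|^2$.

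Apply Lemma 1 exactly $m:=\dim E$ times, each time to the set just constructed. Whenever we pass to a limit of this set, we pass to the corresponding limit of $\Gamma$. The latter retains all lines already split off. We end with a limit of $\Gamma$ containing the span of vectors $(w_i,e_i)$, $i\le m$.

The $e_i$ are orthonormal for $q_{e_1}$. The last controlling function is non-negative, so
$$\sum_i\langle\zeta,w_i\rangle^2\le(K_X^2c^{-2}+m\epsilon)\|\zeta\|^2.$$
The operator defined by $Te_i:=w_i$ therefore satisfies
$$\|Tv\|^2\le(K_X^2c^{-2}+m\epsilon)\,q_{e_1}(v)\le(K_X^2c^{-2}+m\epsilon)(1+\epsilon)K_Y^2\|v\|^2.$$

Take $\epsilon$ small, and multiply $T$ by a number close to one so that $\|T\|\le K_XK_Y/c$. Repeated use of (U2) gives $p,t,T$ with this norm bound and $\theta_\Gamma(p,t,T)<\varepsilon$. One more use gives $\theta_{F_n}(p_n/n,t/n,T_n)<\varepsilon$ for $\mathcal U$-almost all $n$. For large $n$ we have $\|p_n/n\|\le1$ and $t/n\in[n^{-2},1]$, a contradiction. □

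Working near a direction of maximal slope is the idea of [4]. The passage from an extremal half-space to a product with a line is modelled on the Cheeger–Gromoll splitting theorem [5]. For a linear surjection $F$, Theorem 3.2 is a lifting statement which follows, by duality, from Maurey's extension theorem [17].

**Corollary 3.3.** *Let $X$ and $Y$ satisfy (2), let $Y$ be separable, and let $F$ have closed graph. Then $F$ is linearizable with bound $K_XK_Y\operatorname{reg}F(p)$ at all points $p$ of a residual subset of $\{p\in\operatorname{gph}F:\operatorname{sur}F(p)>0\}$.*

*Proof.* Choose increasing finite-dimensional subspaces $E_n$ with dense union in $Y$. For rational $c>0$, the set $U_c:=\{\operatorname{sur}F>c\}$ is open in the graph. Consider those $p\in U_c$ for which $\theta_F(p,t,T)<1/n$ with some $t<1/n$ and some $T\in\mathcal L(E_n,X)$ of norm at most $K_XK_Y/c$. They form an open set, which is dense in $U_c$ by Theorem 3.2.

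Discard the countably many nowhere dense complements. Any finite-dimensional $E\subset Y$ is mapped into some $E_n$ by an operator arbitrarily close to the inclusion. Composing with this operator, letting $c\uparrow\operatorname{sur}F(p)$, and rescaling $T$ gives the assertion at each remaining point. □

We turn to necessity.

**Theorem 3.4.** *Let $X$ be infinite-dimensional, let $Y$ be separable with $\dim Y\ge2$, and suppose that (i) of Theorem 3.1 fails. Then there is a globally open $F:X\rightrightarrows Y$ with non-empty closed graph and with the following property. For every $\kappa>0$ there are a finite-dimensional subspace $Y_0\subset Y$ and $\varepsilon>0$ such that*
$$\theta_F(p,r,T)\ge\varepsilon$$
*for all $p\in\operatorname{gph}F$, $r\in(0,1]$ and $T\in\mathcal L(Y_0,X)$ with $\|T\|\le\kappa$.*

*Proof.* We lift paths in $Y$ to paths in $X$ of bounded speed, using only their past. This makes the set of endpoints the graph of an open mapping. The lift will strongly amplify small changes of direction, which excludes right inverses of small norm.

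In this proof, $C$ denotes absolute constants. The letter $M$ denotes constants that may depend on the finite-dimensional data, but not on paths, times, or the parameter $\delta$ below. Both may change from line to line.

**Expanding a path.** Let $E$ be a finite-dimensional normed space. A *path* is a 1-Lipschitz mapping $\gamma:\mathbb R\to E$ vanishing on $(-\infty,0]$. A quantity is *known at time $t$* if it depends only on $\gamma|_{(-\infty,t]}$.

For $k\ge0$ put $h_k:=2^{-k}$. The intervals $[jh_k,(j+1)h_k)$, $j\in\mathbb Z$, are the *cells* of level $k$. Define
$$g_k(\tau):=\frac{\gamma(\tau)-\gamma(\tau-h_k)}{h_k},\qquad\Delta_k(\tau):=g_k(\tau)-g_k(\tau-h_k),\qquad\bar\gamma_k(\tau):=\frac1{h_k}\int_{\tau-h_k}^\tau\gamma.$$
Let $\gamma_k$ interpolate linearly the values
$$\gamma_k(q):=\tfrac{13}2\,\bar\gamma_k(q-5h_k)-\tfrac{11}2\,\bar\gamma_k(q-6h_k)$$
at the odd multiples $q$ of $h_k$. This formula reproduces affine functions, and $\gamma_k\to\gamma$ uniformly.

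For $k\ge1$, the function $\gamma_k-\gamma_{k-1}$ is piecewise affine with knots in $h_k(\mathbb Z\setminus4\mathbb Z)$. For each such knot $q$, let $I$ be the interval between its two neighbours. Let $\psi_I$ be the tent function on $I$ with peak $\psi_I(q)=h_k$. We call $I$ a *hat* of level $k$. Then $|I|\le3h_k$, $|\psi_I'|\le1$, and
$$\gamma=\gamma_0+\sum_Ib_I\psi_I,\qquad b_I=\frac1{h_k}\int_{U_I}\omega_I(\tau)\Delta_k(\tau)\,d\tau.\tag{10}$$
Here $U_I:=[q-15h_k,q-4h_k]$, and the scalar functions $\omega_I$ are independent of $\gamma$ and satisfy $|\omega_I|\le C$. Indeed, $h_kb_I$ is a combination of the vectors $\bar\gamma_k(q-jh_k)$, $4\le j\le16$, which vanishes for affine $\gamma$. It is therefore a combination of their second differences.

In particular, $b_I$ is known at time $t_I:=q-4h_k$. Also, $t_J\le t_I$ whenever $J\supset I$ has a smaller level.

We split the hats into 15 *classes* with the following property. Two hats of one class either have disjoint interiors, or they have different levels and the finer one lies in an affine piece of the coarser one. To do so, colour the hats greedily, level by level. A hat overlaps two hats of its own level. Its interior contains at most two knots of coarser levels, and each point is a knot of at most six hats. So at most 14 colours are forbidden at each step.

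From now on, inclusions between hats refer to hats of the same class. The *parent* of a hat is the smallest hat properly containing it.

We need two estimates. First, let $\phi$ be convex and continuous on $B_E$, and put
$$G_k(\tau):=\tfrac12\phi(g_k(\tau))+\tfrac12\phi(g_k(\tau-h_k))-\phi(g_{k-1}(\tau))\ge0.$$
Over a fixed interval, the integrals of $G_k$ telescope, up to errors $h_k\sup|\phi|$. The windows $U_I$ of one level have bounded overlap. Hence, for each hat $J$, with $k(I)$ denoting the level of $I$,
$$\sum_{I\subset J}\int_{U_I}G_{k(I)}\le C|J|\sup_{B_E}|\phi|.\tag{11}$$

Second, for a cell $Q=[a,a+h)$ let
$$\alpha_Q:=h^{-1}\inf\Big\{\sup_{[a-20h,a]}\|\gamma-A\|:\ A\text{ affine}\Big\}.$$
The one-dimensional theorem of Dorronsoro and Jones [8, 15], applied to the coordinates of $\gamma$, states that
$$\sum_{Q'\subset Q}\alpha_{Q'}^2|Q'|\le M|Q|.\tag{12}$$

Given a time $t$, let $Q_k=[t_k,t_k+h_k)$ be the cell immediately preceding the cell of level $k$ that contains $t$. Thus $t-2h_k<t_k\le t-h_k$. The value $\gamma_0(t)$ is known at time $t_0$. For a hat $I$ of level $k$, we have $t_I\le t_k$ whenever $\min I\le t$. If $t\in I$, then
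$$[\tau-2h_k,\tau]\subset[t_k-20h_k,t_k]\quad\text{for all }\tau\in U_I.\tag{13}$$

**Lifting at bounded speed.** Suppose that each class $c$ has been assigned a finite-dimensional normed space $Z_c$. For each path, suppose that each hat $I$ of class $c$ has been assigned a vector $a_I\in Z_c$, and that some hats have been *marked*. Put
$$z_c:=\sum_{I\text{ of class }c}a_I\psi_I,$$
and let $\sigma_I$ be the constant value of $\sum_{J\supsetneq I}a_J\psi_J'$ on the interior of $I$. Assume the following, where $C_0$ is an absolute constant.

- **(A)** The vector $a_I$ and the marking of $I$ are known at time $t_I$. Moreover $\|a_I\|\le1$, and $a_I=0$ if $t_I\le0$.
- **(B)** For each hat $J$, the hats $I\subset J$ with $\|\sigma_I-\sigma_J\|>C_0$ cover at most half of $J$.
- **(C)** The marked hats lying in any interval $J$ have total length at most $M|J|$.

On $\prod_cZ_c\times\ell_1(\mathscr L)$, where $\mathscr L$ is an index set, let $\|\cdot\|_1$ be the sum and $\|\cdot\|_\infty$ the supremum of the norms of the $Z_c$-components and of the scalar coordinates.

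Given a mapping $\Phi(\gamma,t)$ into this space, call a family of paths *$\delta$-connected at $t$* if any two members are joined by a finite chain of members whose consecutive values $\Phi(\cdot,t)$ differ by at most $\delta$ in $\|\cdot\|_\infty$. For a quantity $f$ and two paths $\gamma,\tilde\gamma$, write $[f]$ for the difference of its two values.

**Lemma 2.** *Under (A)–(C) there is a mapping $\Phi(\gamma,t)$, $t\ge0$, which is known at time $t$, vanishes at $t=0$, and is $C$-Lipschitz in $t$ for $\|\cdot\|_1$. Each path uses only countably many coordinates, and the following holds.*

*Let a family be $\delta$-connected at $t$, with $M\delta<1$, and suppose that its members do not all agree up to time $t$. Then there is $m\ge1$ such that:*

*(a) all members agree up to time $t_{m-1}$;*

*(b) for each member and each $k\ge m$ we have $\alpha_{Q_k}^2h_k\le M\delta$, and also $h_k\le M\delta$ if a marked hat of level $k$ contains $t$;*

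*(c) for any two members and each class, $\|[z_c(t)]\|\le C\|[\Phi(t)]\|_\infty+M\delta$.*

*Proof.* Define reference vectors $\bar\sigma_I$, starting with $\bar\sigma_I=0$ on maximal hats. If $I$ has parent $J$ and $\|\sigma_I-\bar\sigma_J\|\le C_0$, put $\bar\sigma_I:=\bar\sigma_J$. Otherwise call $I$ a *stopping hat*, and put $\bar\sigma_I:=\sigma_I$ and $j_I:=\sigma_I-\bar\sigma_J$.

All this is known at time $t_I$, and $\|j_I\|\le C_0+1$. By (B), successive generations of stopping hats lose at least half of their length. So the stopping hats lying in any interval $J$ have total length at most $C|J|$.

For a stopping hat $S$, let $Q(S)$ be the cell of the same level that starts at $\max S$. Call such cells *busy*. For a busy cell $Q$ and $\tau\in Q$, let $n_Q(\tau)$ be the number of busy cells $Q'\subsetneq Q$ containing $\tau$. Put
$$u_Q(t):=\int_{Q\cap(-\infty,t]}2^{-n_Q(\tau)}\,d\tau,$$
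and put $u_Q:=0$ for all other cells.

Then $\sum_Qu_Q'\le2$ almost everywhere. Since $\int_Qn_Q\le C|Q|$, Jensen's inequality shows that $u_Q$ reaches at least $|Q|/C_1$ at the end of a busy cell $Q$, with $C_1$ absolute. Therefore
$$\chi_S(t):=|S\cap(-\infty,t]|-|S|\min\{1,\,C_1u_{Q(S)}(t)/|Q(S)|\}$$
vanishes outside $S\cup Q(S)$. Set
$$x_c:=z_c-\sum_{S\text{ of class }c}j_S\chi_S.$$
The series converges uniformly.

Truncate both $z_c$ and this series at a given level. Almost everywhere, the derivative of $z_c-\sum j_S|S\cap(-\infty,t]|$ is then either zero or $\sigma_I-\bar\sigma_I+a_I\psi_I'$, where $I$ is the smallest retained hat of the class containing $t$. Its norm is at most $C_0+1$. The remaining terms have total speed at most $C\sum u_Q'$. Hence $x_c$ is $C$-Lipschitz.

Next, for a cell $Q=[a,a+h)$ with $a\ge0$, put $\beta_Q:=\alpha_Q^2+1$ in either of these cases:

- $Q$ has level zero;
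- some marked or stopping hat $I$ of the level of $Q$ has $t_I\in[a-20h,a]$.

Put $\beta_Q:=\alpha_Q^2$ otherwise. This number is known at time $a$. By (12), (C), and the estimate for stopping hats,
$$\sum_{Q'\subset Q}\beta_{Q'}|Q'|\le M|Q|.$$
Define
$$f_Q(t):=\beta_Q\int_{Q\cap(-\infty,t]}\exp\Big(-\sum_{\tau\in Q'\subset Q}\beta_{Q'}\Big)\,d\tau.$$
Comparison with $\int_0^\infty e^{-u}du$ gives $\sum_Qf_Q'\le1$. By Jensen's inequality, $f_Q(t)\ge\beta_Q|Q|/M$ once $Q$ has ended.

Let $\Phi(\gamma,t)$ consist of

- the vectors $x_c(t)$;
- the numbers $u_Q(t)$, placed in coordinates labelled by $Q$;
- the numbers $f_Q(t)$, placed in coordinates labelled by the pair $(Q,\gamma|_{(-\infty,\min Q]})$.

All other coordinates are zero. The assertions in the first paragraph of the lemma are now clear.

Given a family as in the lemma, let $m$ be the first level at which its members do not all agree up to time $t_m$. Fix $k\ge m$ and a member $\gamma$. Follow a chain from $\gamma$ to a member with a different restriction to $(-\infty,t_k]$. At the first change of this restriction, the coordinate labelled $(Q_k,\gamma|_{(-\infty,t_k]})$ drops from at least $\beta_{Q_k}h_k/M$ to zero. Consequently,
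$$\beta_{Q_k}h_k\le M\delta\quad\text{for }k\ge m.\tag{14}$$
Since $\beta_{Q_0}\ge1$, this gives $m\ge1$, and also (a) and (b).

For (c) we estimate the differences of the terms $j_S\chi_S(t)$. If $S$ has level $k\ge m$ and $t\in S\cup Q(S)$, then $\beta_{Q_k}\ge1$. By (14), all such terms together contribute at most $M\delta$.

For levels below $m$, the relevant hats $S$ and vectors $j_S$ are common to all members. They contribute at most $C\sum|[u_Q(t)]|$, where the sum is over the busy cells $Q\ni t$ of level below $m$. Only integration over $Q\cap[t_{m-1},t]$ contributes to $[u_Q(t)]$. This interval is either $[t_{m-1},t]$ or $[t_{m-1}+h_{m-1},t]$.

Let $Q'\subsetneq Q$ be consecutive cells in this chain for which the interval is the same. On it, $n_Q=n_{Q'}+1$ for both paths, so $[u_Q(t)]=\frac12[u_{Q'}(t)]$. Thus the differences form at most two geometric sequences, and
$$\sum|[u_Q(t)]|\le4\|[\Phi(t)]\|_\infty.$$
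This proves (c). □

**Amplifying.** The next lemma provides the convex function needed when $Y$ is not 2-smooth.

**Lemma 3.** *Let $Z$ be finite-dimensional, and let $B_Z$ contain a tree of weight $W>0$. Then there is a smooth convex function $\phi$ on $Z^*$ such that $|\phi|\le10$ on $B_{Z^*}$, and such that for each $v\in B_{Z^*}$ some unit vector $e$ satisfies $\phi''(v)(e,e)\ge W/48$.*

*Proof.* Put $\ell_s(v):=\langle v,x_s\rangle+3w_s/W$. For nodes that are not leaves, put
$$\rho_s:=3\|d_s\|^2/W,\qquad\lambda_s:=\tfrac12(\ell_{s+}-\ell_{s-}),$$
$$\phi_s:=\ell_s+\sqrt{\lambda_s^2+16\rho_s^2}-4\rho_s+\epsilon_s.$$
Here the constants $\epsilon_s>0$ are smaller than $1$ and than every $\rho_{s'}$. By Sard's theorem, we can choose them so that $0$ is a regular value of each $\phi_s-\phi_{s'}$ with $s\ne s'$.

On $B_{Z^*}$ we have $|\phi_s|\le9$. Every $\ell_s$ is at most $\max_{s'}\phi_{s'}$ there: for a leaf, $\ell_s\le1$, whereas $\ell_{\rm root}\ge2$.

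If $|\lambda_s(v)|\ge3\rho_s$, then
$$\phi_s(v)<\ell_s(v)+|\lambda_s(v)|-\rho_s=\max\{\ell_{s+}(v),\ell_{s-}(v)\}.$$
Hence, wherever $\phi_s$ is the largest of the functions, $|\lambda_s|<3\rho_s$. At such a point,
$$\phi_s''\ge\frac{16}{125\rho_s}\,d_s\otimes d_s,$$
and this form has norm at least $W/24$.

Let $\phi:=\epsilon\log\sum_s\exp(\phi_s/\epsilon)$ with $\epsilon>0$ small, and put $p_s:=\exp((\phi_s-\phi)/\epsilon)$. Then
$$\phi''=\sum_sp_s\phi_s''+\frac1{2\epsilon}\sum_{s,s'}p_sp_{s'}(\phi_s'-\phi_{s'}')^{\otimes2}.$$
If some $p_s(v)\ge1/2$, the first sum gives the assertion. Otherwise two of the $n$ numbers $p_s(v)$ are at least $1/(2n)$. The corresponding functions then differ at $v$ by at most $\epsilon\log(2n)$. By compactness and the choice of the $\epsilon_s$, their derivatives differ by a positive amount independent of $v$ and of small $\epsilon$. So the second sum gives the assertion. □

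**Lemma 4.** *Let $\Lambda\ge1$. Consider either of the following situations, where all trees have weight at least $C_2\Lambda^2$ for a sufficiently large absolute constant $C_2$.*

*(X) $E=\ell_\infty^2$ and $Z_c=Z_{c,1}\oplus_\infty Z_{c,2}$, where each $Z_{c,i}$ is finite-dimensional and its unit ball contains a tree.*

*(Y) $E=V_1^*\oplus_\infty V_2^*$, where each $V_i$ is finite-dimensional and its unit ball contains a tree, and each $Z_c$ is a Euclidean space of dimension $2(\dim E)^2$.*

*Then $\Phi$ in Lemma 2 can be chosen with the following property. For every family that is $\delta$-connected at $t$, with $M\delta<1$, there are a seminorm $\nu\le M\|\cdot\|$ on $E$ and vectors $e_1,e_2\in B_E$ such that*
$$\nu(\lambda_1e_1+\lambda_2e_2)\ge\Lambda\max\{|\lambda_1|,|\lambda_2|\}\quad\text{for all }\lambda_1,\lambda_2\in\mathbb R,\tag{15}$$
*and, for any two members,*
$$\nu([\gamma(t)])\le C\|[\Phi(t)]\|_\infty+M\delta.\tag{16}$$

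*Proof.* If all members agree up to time $t$, take $\nu=\Lambda\|\cdot\|$. Otherwise, once (A)–(C) have been verified, Lemma 2 provides a level $m$.

Call a level $k$ *active* if $k\ge m$ and $h_k>M_1\delta$, where $M_1$ is a large constant depending on the data. The levels below $m$ contribute nothing to $[\gamma(t)]$ or $[z_c(t)]$. The other inactive levels contribute at most $M\delta$. By (b), at active levels no marked hat contains $t$, and $\alpha_{Q_k}$ is as small as we wish. By (13), the same is true of $\Delta_k$ on $U_I$, and of $b_I$, for hats $I\ni t$ of active level.

*Situation (X).* Fix a class $c$, an index $i\in\{1,2\}$, and the tree in $Z_{c,i}$. Fix a small $\zeta>0$. Let $b$ denote the $i$-th coordinate of $b_I$ if its absolute value is at most $\zeta$, and let $b:=0$ otherwise.

Each hat receives a *state* $(s,\lambda)$, where $s$ is not a leaf and $|\lambda|<1$. Maximal hats receive $({\rm root},0)$. If $I$ has state $(s,\lambda)$, define the $i$-th component of $a_I$ to be
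$$\Lambda b\,d_s/\|d_s\|.$$
On each of the two affine pieces of $I$, update $\lambda$ to
$$\lambda':=\lambda+\Lambda b\,\psi_I'/\|d_s\|.$$
If $\pm\lambda'\ge1$, *switch* to the state $(s\pm,0)$. If $s\pm$ is a leaf, immediately *restart* at $({\rm root},0)$. The children of $I$ inherit the resulting state, and they are marked if a switch has just occurred.

Associate with a state its position $x_s+\lambda d_s$ and the number
$$V(s,\lambda):=(1-\lambda^2)\|d_s\|^2+\tfrac{1+\lambda}2w_{s+}+\tfrac{1-\lambda}2w_{s-}\le W+1.$$
Note that $V(s,0)=w_s$ and $V(s,\pm1)=w_{s\pm}$. So a switch changes the position and $V$ only through the rounding of $\lambda'$ to $\pm1$. Between restarts, the number of switches is at most the depth of the tree. Take $\zeta\le1/\Lambda$ so small that the total rounding error between restarts is at most $1$, both for the position and for $V$. Then the $i$-th component of $\sigma$ changes by at most $3$ between restarts.

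Let $J$ have state $({\rm root},0)$. Run the process inside $J$, stopping on arrival at a leaf, where $V=0$. Since $\int\psi_I'=0$, the update on $I$ decreases the integral of $V$ by at most $\Lambda^2b^2|I|$, apart from rounding. By (10) and (11), applied to the square of the $i$-th coordinate,
$$\sum_{I\subset J}b^2|I|\le C|J|.$$
If $A\subset J$ is the set on which a leaf is reached, it follows that
$$(W+1)(|J|-|A|)\ge(W-1-C\Lambda^2)|J|.$$
For large $C_2$, this gives $|A|\le|J|/2$.

Consequently, for a hat $J$ in any state, more than $n$ restarts occur inside $J$ only on a set of measure at most $2^{-n}|J|$. This proves (C). Taking $n=2$ for both values of $i$ proves (B) with $C_0=9$. Condition (A) holds by construction.

Now consider the hats of class $c$ that have active levels and contain $t$ in their interiors. None is marked. They therefore all carry the same node $s$. This is the node of the smallest such hat of level below $m$, or the root if there is none. In particular, it is common to all members of the family. Moreover, no coefficient at these levels is cut off by $\zeta$.

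Put $y_c:=\sum_{I\text{ of class }c}b_I\psi_I$. Up to an error $M\delta$, the $i$-th component of $[z_c(t)]$ is $\Lambda d_s/\|d_s\|$ times the $i$-th coordinate of $[y_c(t)]$. Thus
$$\Lambda\|[y_c(t)]\|\le\|[z_c(t)]\|+M\delta.$$
Sum over the 15 classes and use (10) and (c). We obtain (15) and (16) with $\nu=\Lambda\|\cdot\|$.

*Situation (Y).* Add the two functions provided by Lemma 3 and a small positive definite quadratic form. This gives a smooth convex $\phi$ on $E$ with positive definite Hessian and with $|\phi|\le21$ on $B_E$. For each $v\in B_E$ there are unit vectors $e_i\in V_i^*$ such that
$$\phi''(v)(b,b)\ge\frac{C_2\Lambda^2}{48}(\lambda_1^2+\lambda_2^2)\quad\text{for }b=\lambda_1e_1+\lambda_2e_2.\tag{17}$$
Choose $\zeta>0$ so small that $\phi''(v)\le2\phi''(v')$ whenever $v,v'\in B_E$ and $\|v-v'\|\le2\zeta$.

Let $n:=\dim E$. Partition $E$ into cubes of diameter at most $\zeta$, and take $2n$ equally spaced diagonal shifts of this partition. A given coordinate of a point is close to the walls of at most one shift. Hence there is $\zeta'>0$ such that each ball of radius $\zeta'$ lies within a single cube for at least $n$ of the partitions.

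In each cube meeting $B_E$, select a point $v'\in B_E$ and an operator $E\to\ell_2^n$ whose associated quadratic form is $\phi''(v')$. Let $A_j(v)$ be the operator of the cube of the $j$-th partition that contains $v$. Put
$$A(v):=(2n)^{-1/2}(A_j(v))_{j\le2n}.$$
Mark no hats. For $I$ of level $k$, define
$$a_I:=\frac1{h_k}\int_{U_I\cap\{\|\Delta_k\|\le\zeta\}}\omega_I(\tau)\,A(g_k(\tau))\Delta_k(\tau)\,d\tau.$$
For small $\zeta$, condition (A) holds, and (C) is trivial.

Where $\|\Delta_k\|\le\zeta$, Taylor's formula gives $\|A(g_k)\Delta_k\|^2\le16G_k$. By the Cauchy–Schwarz inequality and (11),
$$\sum_{I\subset J}\|a_I\|^2|I|\le C|J|.$$
The functions $a_I\psi_I'$ of one class are orthogonal. Stop their sum inside $J$ at the maximal hats with $\|\sigma_I-\sigma_J\|>C_0$. Chebyshev's inequality then gives (B), with $C_0$ absolute.

The vector $v_*:=g_{m-1}(t_{m-1})$ is common to the family. Any two slopes of $\gamma$ over subintervals of $[t_j-20h_j,t_j]$ of length at least $h_j$ differ by at most $4\alpha_{Q_j}$. By (13) and (b), if $I\ni t$ has level $k\ge m$ and $\tau\in U_I$, then
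$$\|g_k(\tau)-v_*\|\le4\sum_{j=m}^k\alpha_{Q_j}\le M\sqrt{\delta/h_k}.$$
At active levels this is less than $\zeta'$, and the cut-off in $a_I$ has no effect.

Let $P$ be the orthogonal projection onto the components $j$ for which $B(v_*,\zeta')$ lies in one cube. For the hats just considered, $Pa_I=PA(v_*)b_I$. Identifying the spaces $Z_c$ and summing, we get
$$\Big\|PA(v_*)[\gamma(t)]-\sum_cP[z_c(t)]\Big\|\le M\delta.$$
Together with (c), this gives (16) for $\nu(b):=\|PA(v_*)b\|$. Finally, $\nu(b)^2\ge\frac14\phi''(v_*)(b,b)$, so (17) gives (15). □

**Constructing $F$.** Put $\Lambda_n:=n2^n$. We choose data for Lemma 4, operators $\pi_n:Y\to E_n$ of norm at most one, and finite-dimensional subspaces $Y_n\subset Y$ such that
$$\pi_n(B_{Y_n})\supset c_0B_{E_n},$$
where $c_0>0$ does not depend on $n$.

If $X$ has no equivalent 2-convex norm, use situation (X). Take $E_n=\ell_\infty^2$ and one fixed surjection $\pi_n$. Proposition 2.2 supplies the spaces $Z_{c,i}$ inside any finite-codimensional subspace of $X$.

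Otherwise $Y$ has no equivalent 2-smooth norm, so $Y^*$ has no equivalent 2-convex norm. Use situation (Y), with $V_1,V_2\subset Y^*$ given by Proposition 2.2 and satisfying (3). Put $\pi_ny:=(y|_{V_1},y|_{V_2})$. Then $\pi_n^*$ is bounded below by $1/8$, so $c_0=1/10$ works. Dvoretzky's theorem supplies 2-isomorphic copies of the spaces $Z_c$ inside any finite-codimensional subspace of $X$.

Let $\Phi_n$ be the resulting mappings. Fix a countable dense subset of $B_Y$. Let $\mathscr P$ be the countable family of polygonal paths in $Y$ with finitely many rational break points and with velocities in this subset or equal to zero. The paths $\pi_n\gamma$, $\gamma\in\mathscr P$, use only countably many coordinates.

By Mazur's lemma, we can place the following in $X$ so that (3) holds: a unit vector $x_0$, all the finite-dimensional blocks for all $n$, and one unit vector for each scalar coordinate. On their span, the norm of $X$ lies between $C^{-1}\|\cdot\|_\infty$ and $C\|\cdot\|_1$. Define
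$$\Psi(\gamma,t):=tx_0+\sum_n2^{-n}\Phi_n(\pi_n\gamma,t),$$
$$\operatorname{gph}F:=\overline{\{(\Psi(\gamma,t),\gamma(t)):\gamma\in\mathscr P,\ t\ge0\}}.$$
By the Hahn–Banach theorem, there is $x^*\in X^*$ with $\|x^*\|\le4$ and $x^*(\Psi(\gamma,t))=t$.

The mapping $\Psi$ is known at time $t$ and is $C$-Lipschitz in $t$. A path in $\mathscr P$ can be continued from a rational time with any admissible velocity, for any rational duration. Moreover, any $v\in Y$ is the sum of a series of such displacements with total duration at most $2\|v\|$. Since the graph is closed, these facts show that $F$ is globally open.

Fix $\kappa$ and $n$. Suppose that $\theta_F((x,y),r,T)<\varepsilon$, where $r\le1$, $T\in\mathcal L(Y_n,X)$ and $\|T\|\le\kappa$. For each $v\in B_{Y_n}$ choose $\gamma^v\in\mathscr P$ and $\tau_v\ge0$ such that
$$\big(\Psi(\gamma^v,\tau_v),\gamma^v(\tau_v)\big)\ \text{ is within }\varepsilon r\text{ of }\ (x+rTv,\,y+rv).$$

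Let $N:=\ker(x^*\circ T)$ and $t:=\tau_0$. For $v\in B_N$ we have $|\tau_v-t|\le8\varepsilon r$, and therefore
$$\|\Psi(\gamma^v,t)-x-rTv\|\le C\varepsilon r,\qquad\|\gamma^v(t)-y-rv\|\le C\varepsilon r.\tag{18}$$
Since $B_N$ is connected, the family $\{\pi_n\gamma^v:v\in B_N\}$ is $\delta$-connected at $t$ for $\Phi_n$, with $\delta=C2^n\varepsilon r$.

For $\varepsilon$ small, depending on $n$, Lemma 4 gives $\nu,e_1,e_2$. Choose $v_i\in B_{Y_n}$ with $\pi_nv_i=c_0e_i$. Since $N$ has codimension at most one in $Y_n$, some combination $v=\lambda_1v_1+\lambda_2v_2$ with $\max|\lambda_i|=1/2$ lies in $B_N$.

Apply (16) to $\pi_n\gamma^v$ and $\pi_n\gamma^0$, and use (15) and (18). After division by $r$, we obtain
$$\tfrac12c_0\,n2^n\le C2^n\kappa+M_n\varepsilon,$$
where $M_n$ depends only on the $n$-th data. This is false if we first take $n$ large in terms of $\kappa$, and then $\varepsilon$ small. The theorem follows with $Y_0:=Y_n$. □

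Lifting along a tree of paths is the standard way to produce Lipschitz quotients from trees; see [13, 18]. Coordinates attached to the nodes of a tree appear in the embeddings of [16]. The exponential weights in Lemma 2 are borrowed from P.W. Jones [14], and the stopping hats are the usual stopping times for martingales of bounded mean oscillation. The essential point here is that the speed of the lift stays bounded by an absolute constant while the amplification $\Lambda$ tends to infinity.

**Remark 3.5.** Let $X=\ell_q$ or $L_q[0,1]$ and $Y=\ell_p$ or $L_p[0,1]$, with $1\le p,q<\infty$. The assertions of Theorem 3.1 hold exactly when $1<q\le2\le p$. In this range, the constants from [3] give the bound
$$\sqrt{(p-1)/(q-1)}\;\operatorname{reg}F$$
in Corollary 3.3. Between Hilbert spaces the bound is $\operatorname{reg}F$ itself, and the identity mapping shows that it cannot be lowered.
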